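# Labeling with Few Queries and the Exact Low-Rate Limit of Locally Encodable Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally encodable source code describes $n$ labels by the answers to $m$ yes/no queries, each of which reads at most $\Delta$ labels. When $m\le n/\Delta$, there is room for the queries to be disjoint. We ask whether it can still pay to make them overlap. For fair binary labels and every odd $\Delta$, we prove that it cannot. The smallest expected fraction of wrong labels, over all query functions and decoders, is exactly $\frac12-\frac{m}{2n}\mu_\Delta$, where $\mu_\Delta$ is the mean absolute value of a sum of $\Delta$ fair signs. Disjoint majorities are the only optimal queries, and the formula is unattainable for $m>n/\Delta$. We obtain the exact answer for noisy queries as well. We also settle $\Delta=2$, where AND queries turn out to have no advantage over direct label queries. For even $\Delta\ge4$, the coefficient of $m/n$ is determined within a factor $1+\frac1{2\Delta}$.

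## I. Introduction

Consider $n$ elements with hidden binary labels, and an oracle that answers any yes/no question about at most $\Delta$ of them. All questions are submitted at once, and the aim is to get as many labels right as possible. Mazumdar and Pal [1] identified this crowdsourcing task with *locally encodable* source coding. They proved a lower bound on the distortion and proposed overlapping AND queries as an improvement on 'same cluster' (XOR) queries. The lossless version of the problem is studied in [1], [2], [3].

With a small budget, the obvious scheme picks disjoint groups of $\Delta$ elements and asks for the majority label of each. There is reason to expect that coding across groups does better. One-bit quantization is inefficient: for large $\Delta$, majority obtains only a fraction $1/\sqrt{\pi\ln2}\approx0.68$ of the gain over guessing that Shannon's bound allows at rate $1/\Delta$. Overlapping queries can also cooperate, since a parity that is useless alone becomes useful once other answers are known. This leads to our question: **when there is room for the queries to be disjoint, does overlap ever help?**

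Only special cases appear to be known. For a single query, the optimality of majority is classical [4], and it underlies the optimal one-bit random access code [5]. Recent work on random access codes with several output bits [6] places no locality constraint on the encoder. For linear queries and fair labels, the Ancheta–Massey bound [7] shows that nothing beats asking for $m$ labels. Roozbehani and Polyanskiy [8] introduced low density majority codes and showed that they can outperform linear codes. Their two-point converses, for linear or systematic codes, do not use locality.

For arbitrary local queries, the best converse we know is [1, Thm. 6], which builds on [9]. At rate $1/\Delta$ it adds only $e^{-\Theta(\sqrt\Delta)}$ to Shannon's bound, so it leaves the factor $0.68$ unexplained. We close this gap exactly, at every block length, for every odd $\Delta$.

## II. Problem Setup and Information Theoretic View

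The label vector $\boldsymbol X$ is uniform on $\{-1,1\}^n$. Query $j\in\{1,\dots,m\}$ consists of a set $S_j$ of at most $\Delta$ elements and an arbitrary function $f_j$. Its answer is $Y_j=f_j(\boldsymbol X_{S_j})\in\{-1,1\}$. Queries are nonadaptive.

A decoder outputs $g(\boldsymbol Y)\in\{-1,1\}^n$, and the *distortion* $\delta$ is the expected fraction of wrong labels. Randomized schemes are mixtures of deterministic ones, so we consider only the latter. Our lower bounds hold on average, and hence also for the worst-case $(1-\delta)$-good schemes of [1].

The *advantage* on a set $J$ of elements is
$$A_J=\sum_{i\in J}\mathbb E[X_i\,g_i(\boldsymbol Y)].$$
The advantage on all elements is $A=n(1-2\delta)$. The *degree* $d_i$ is the number of sets $S_j$ containing $i$.

Let $Z_t$ be a sum of $t$ independent fair signs, and put $\mu_t=\mathbb E|Z_t|$. Thus $\mu_1=\mu_2=1$, $\mu_3=\mu_4=\frac32$, and $\mu_t\sim\sqrt{2t/\pi}$. For a Boolean function $f$, write $\hat f(i)=\mathbb E[X_if]$.

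**Information theoretic view.** The least achievable $\delta$ at rate $m/n$ is the distortion-rate function of a fair binary source under encoder locality $\Delta$. We measure entropy in nats and use three standard facts.

* A sign $B$ with mean $u$ has $\ln2-H(B)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)}$. Consequently
$$u^2/2\le\ln2-H(B)\le u^2\ln2. \tag{1}$$
* *Shearer's inequality* [10]. If sets $V_j\subseteq V$ cover each element of $V$ exactly twice, then $2H(\boldsymbol X_V)\le\sum_jH(\boldsymbol X_{V_j})$ for any distribution of $\boldsymbol X_V$.
* *Poincaré's inequality* [4]. A real function $T$ of a uniform sign vector satisfies $\operatorname{Var}T\le\frac14\sum_i\mathbb E\big(T(\boldsymbol X)-T(\boldsymbol X^{\oplus i})\big)^2$, where $\boldsymbol X^{\oplus i}$ has coordinate $i$ flipped.

**Contributions.**

1. Pairwise queries (Sec. III-A): we find the exact trade-off and correct a comparison made in [1].
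2. Larger queries (Sec. III-B): for odd $\Delta$ and $m\le n/\Delta$, we find the exact trade-off and all optimal queries. The main tool is a converse in which every overlap carries a positive penalty. For even $\Delta\ge4$ a small gap remains.
3. Noisy queries (Sec. III-C): the exact results extend to every noise level.

## III. Main Results and Techniques

### A. Noiseless pairwise queries

The case $\Delta=2$ has a short solution.

**Theorem 1.** *For $\Delta=2$, every scheme has $A\le m$. For $m\le n$, the minimum distortion is $\frac12(1-\frac mn)$.*

*Proof.* Join two elements if some query contains both. Take a connected component with $s$ elements and $r$ queries, so that $r\ge s-1$. Fix all labels outside it.

If $r\ge s$, the advantage on the component is at most $s\le r$. If $r=s-1$, the decoder has at most $2^{s-1}$ possible outputs on the component. It therefore makes at least one mistake there with probability at least $\frac12$, and the advantage is at most $s-1=r$.

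Summing over components gives $A\le m$. Asking for $m$ distinct labels attains equality. ∎

**Remark 1.** It is reported in [1], from a plot, that AND queries beat the line $\frac12(1-m/n)$ at prior $p=\frac12$. Theorem 1 rules this out. The distortion formula in [1, Thm. 8] is itself consistent with Theorem 1: at $p=\frac12$ and fixed $m/n$, it tends to $\frac12e^{-m/n}$, which lies above the line.

### B. Noiseless queries of larger size

**Querying scheme.** Let $\Delta$ be odd and $m\le n/\Delta$. Choose $m$ disjoint groups of size $\Delta$, ask for the majority of each, and assign the answer to the whole group. Guess the remaining labels. Each group contributes $\mathbb E|Z_\Delta|$, so $A=m\mu_\Delta$.

**Theorem 2.** *Let $\Delta\ge3$ be odd and $n\ge\Delta$. If $m\le n/\Delta$, the minimum distortion is*
$$\frac12-\frac{\mu_\Delta}{2}\cdot\frac mn .$$
*It is attained only when the $S_j$ are disjoint sets of size $\Delta$ and each $f_j$ is a majority, possibly with negated inputs. If $m>n/\Delta$, every scheme satisfies*
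$$\delta\ge\frac12-\frac{\mu_\Delta}{2}\cdot\frac mn+\frac{\epsilon_\Delta}{2}\Big(\frac{m\Delta}{n}-1\Big),$$
*where $\epsilon_\Delta>0$ depends only on $\Delta$.*

For example, at $\Delta=3$ and $m=n/3$ the optimum is $\frac14$, whereas Shannon's bound and [1, Thm. 6] both give less than $0.18$.

**Lower bound (converse).** Theorem 2 rests on the next inequality, proved in Sec. IV.

**Theorem 3.** *For each odd $\Delta\ge3$ there is $\epsilon_\Delta>0$ such that every scheme satisfies*
$$A\le\frac{\mu_\Delta}{2}\sum_{j=1}^m\Big(1+\frac{|S_j|}{\Delta}\Big)-\epsilon_\Delta\sum_{i=1}^n(d_i-1)^+ . \tag{2}$$

*Proof of Theorem 2.* By (2), $A\le m\mu_\Delta$, and equality forces the sets to be disjoint and of size $\Delta$. For disjoint sets, the best advantage on $S_j$ is
$$\sum_{i\in S_j}|\hat f_j(i)|=\mathbb E\Big[f_j\sum_{i\in S_j}\sigma_iX_i\Big]$$
for suitable signs $\sigma_i$. The inner sum is never zero, so this equals $\mu_\Delta$ only if $f_j=\operatorname{sign}\sum_i\sigma_iX_i$.

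For the last claim, enlarge every $S_j$ to size $\Delta$ and use $\sum_i(d_i-1)^+\ge m\Delta-n$. ∎

**Corollary 1.** *For even $\Delta\ge4$ and $m\le n/\Delta$, the largest advantage lies between $m\mu_\Delta$ and $(1+\frac1{2\Delta})m\mu_\Delta$.*

*Proof.* Disjoint majorities of size $\Delta-1$ give $m\mu_{\Delta-1}=m\mu_\Delta$. For the upper bound, apply (2) with $\Delta+1$ in place of $\Delta$, using $|S_j|\le\Delta$ and $\mu_{\Delta+1}=\frac{\Delta+1}{\Delta}\mu_\Delta$. ∎

We do not know whether $m\mu_\Delta$ is the exact value for even $\Delta\ge4$.

**Remark 2.** The assumption of fair labels cannot be dropped. Suppose one label has probability $p<\frac12$, and count the expected errors saved relative to always guessing the other label.

A query on an isolated pair has two answers, so at least two of the four label patterns are decoded wrongly. It leaves at least $p^2+p(1-p)=p$ errors and saves at most $p$. Two 'same cluster' queries on three elements reveal their clustering. Giving the common label to the larger cluster saves at least $3p-9p^2$. This exceeds $2p$ when $p<\frac19$, so overlap helps for such priors.

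### C. Noisy queries

Now let each answer be flipped independently with probability $q<\frac12$.

**Theorem 4.** *Let $\Delta\ge3$ be odd and $m\le n/\Delta$, or let $\Delta=2$ and $m\le n$. The minimum distortion is*
$$\frac12-\frac{(1-2q)\mu_\Delta}{2}\cdot\frac mn,$$
*even if queries may be repeated.*

*Proof.* The noise can be generated by keeping each answer with probability $1-2q$ and otherwise replacing it with a fresh fair sign. Condition on the set of kept answers and on the fresh signs. What remains is a noiseless scheme. By Theorem 1 or 3, its advantage is at most $\mu_\Delta$ times the number of kept answers. Averaging gives $A\le(1-2q)m\mu_\Delta$.

Disjoint majorities attain this for odd $\Delta$, and label queries attain it for $\Delta=2$. ∎

**Remark 3.** Suppose instead that answers are erased independently, with $\alpha n$ surviving on average. The same argument gives $\delta\ge\frac12(1-\alpha\mu_\Delta)$ for every code of odd locality $\Delta$. In the low density majority ensemble of [8], the sets $S_j$ are independent and uniform, so a surviving query meets another survivor with probability at most $\alpha\Delta^2$. That ensemble therefore attains the bound up to $O_\Delta(\alpha^2)$. Its slope at $\alpha=0$ is optimal among all codes of the same locality.

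## IV. Proof of Theorem 3

We split the elements by degree. Those of degree one are handled query by query. The advantage on the others is bounded by the information that the answers carry about them. Counting information alone falls short at degree two, because $\ln2>2/\pi$. Lemma 3 recovers the difference. It shows that an answer cannot be predicted almost perfectly by log-odds that change slowly from one input to the next.

Throughout, put
$$\beta=\frac{2\mu_\Delta}{\Delta},\qquad \gamma=\frac{\mu_\Delta^2}{\Delta},\qquad c=2(\ln2-\gamma),\qquad \psi(\eta)=\max\Big\{\frac\eta2,\ \eta-\frac c2\Big\}.$$
Then $\beta\mu_\Delta=2\gamma$ and $\Delta\beta^2=4\gamma$. The number $c$ may be negative.

### A. Binomial estimates

Let $b_t=\max_k\Pr(Z_t=k)$. This sequence is nonincreasing, with $b_0=1$ and $b_{t-1}=b_t=\binom{t}{t/2}2^{-t}$ for even $t\ge2$. From $\mu_{t+1}=\mu_t+\Pr(Z_t=0)$, induction gives $\mu_t=tb_{t-1}$. Define
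$$\nu_t=\begin{cases}\mu_t=(t+1)b_t,& t\text{ odd},\\ \mu_t+b_t/2=(t+\frac12)b_t,& t\text{ even}.\end{cases}$$
For $1\le t\le\Delta$ we have $\nu_t-\nu_{t-1}=b_{t-1}/2\ge b_{\Delta-1}/2=\beta/4$. Hence $\nu_t\le\mu_\Delta-(\Delta-t)\beta/4$, that is,
$$\beta\nu_t\le\gamma+t\beta^2/4\qquad(t\le\Delta). \tag{3}$$

**Lemma 1.** *We have $\nu_tb_t\le2/\pi$ for all $t$, and $\gamma\ge\frac2\pi+\frac1{\pi\Delta}$. In particular, $c<2\ln2-\frac4\pi<0.1131$.*

*Proof.* Note that $(2t+5)(t+1)^2=(2t+1)(t+2)^2+1$. Along even $t$, the ratio $b_{t+2}/b_t$ is $\frac{t+1}{t+2}$, so $(t+\frac12)b_t^2$ increases. Along odd $t$, the ratio $\mu_{t+2}/\mu_t$ is $\frac{t+2}{t+1}$, so $\mu_t^2/(t+\frac12)$ decreases. Both sequences tend to $2/\pi$ by Stirling's formula.

This proves the bound on $\gamma$, and the bound on $\nu_tb_t$ for even $t$. For odd $t$, $\nu_tb_t=(t+1)b_{t+1}^2\le2/\pi$. ∎

### B. Elements read by one query

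**Lemma 2.** *Let $f$ be drawn from any distribution on Boolean functions of $t\le\Delta$ fair signs. Let $\Phi$ be the average of $\sum_i|\hat f(i)|$, and let $\eta$ be the average of the output entropy $H(f)$. Then*
$$\beta\Phi\le\psi(\eta)+t\beta^2/4. \tag{4}$$

*Proof.* The case $t=0$ is trivial. For $t\ge1$ we first show
$$\Phi\le\eta\sqrt{2t/\ln2}, \tag{5}$$
$$\Phi\le\nu_t-\frac{1-\eta/\ln2}{2b_t}. \tag{6}$$
Both bounds are affine in $\eta$, so we may fix $f$. Let $u$ be its mean.

For (5) we use the entropy argument of [11]. By independence of the inputs and (1),
$$H(f)\ge\sum_iI(X_i;f)\ge\frac12\sum_i\mathbb E\big(\mathbb E[X_i\mid f]\big)^2.$$
Cauchy–Schwarz gives $\hat f(i)^2\le(1-u^2)\,\mathbb E(\mathbb E[X_i\mid f])^2$. Using (1) again,
$$\sum_i\hat f(i)^2\le2(1-u^2)H(f)\le2H(f)^2/\ln2 .$$
Another application of Cauchy–Schwarz gives (5).

For (6), negate inputs so that all $\hat f(i)\ge0$. Replacing $f(x)$ by $-f(-x)$ if necessary, assume also that $u\ge0$. For $y\ge0$,
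$$\sum_i\hat f(i)=\mathbb E[fZ_t]\le\mathbb E|Z_t+y|-yu=\mu_t+\mathbb E(y-|Z_t|)^+-yu .$$
Suppose $(-y,y)$ contains $N$ integers of the parity of $t$. Their absolute values sum to $\lfloor N^2/2\rfloor$, and $N$ is even when $t$ is odd. Therefore
$$\mu_t+\mathbb E(y-|Z_t|)^+\le\mu_t+b_t\big(Ny-\lfloor N^2/2\rfloor\big)\le\nu_t+b_ty^2/2 .$$
Taking $y=u/b_t$ gives $\sum_i\hat f(i)\le\nu_t-u^2/(2b_t)$, and (6) follows from (1).

Now put $\eta_0=0.39\ln2$. By Lemma 1, $\psi(\eta)\ge\eta-0.0566$. By the AM–GM inequality,
$$\psi(\eta)+t\beta^2/4\ge\beta\sqrt{t\,\psi(\eta)}. \tag{7}$$

*Case 1: $\eta\le\eta_0$.* By (5) and (7), it suffices to show $2\eta^2/\ln2\le\psi(\eta)$. For $\eta\le\frac16$, the left side is at most $\eta/2$. On $[\frac16,\eta_0]$ it is at most $\eta-0.0566$. By convexity this need only be checked at the endpoints, where it follows from $0.081<0.110$ and $0.211<0.213$.

*Case 2: $\eta_0\le\eta\le\ln2$.* Here $\psi(\eta)=\eta-c/2$. We claim that $\beta$ times the right side of (6) is at most the right side of (4). Both are affine in $\eta$, so we check the endpoints. At $\eta=\ln2$ the claim is (3).

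At $\eta=\eta_0$ we have $\psi(\eta_0)>0.213>0.46^2$. By (7), it suffices to show
$$\nu_t-0.305/b_t\le0.46\sqrt t .$$
For $t=1,2,3,4$, the left side is at most $0.39,\ 0.64,\ 0.69,\ 0.88$ respectively, which suffices. For $t\ge5$, Lemma 1 gives $1/b_t\ge\pi\nu_t/2$ and $\nu_t^2\le(t+1)\nu_tb_t\le12t/(5\pi)$. The left side is then at most
$$(1-0.1525\pi)\sqrt{12t/(5\pi)}<0.456\sqrt t. \qquad ∎$$

### C. Prediction with slowly varying log-odds

**Lemma 3.** *Let $\boldsymbol X$ be uniform on $\{-1,1\}^s$ with $s\le\Delta$. Let $B$ be a sign with mean $u$, arbitrarily correlated with $\boldsymbol X$. Suppose the real function $F$ changes by at most $2\beta$ when one coordinate is flipped. Then $L=\mathbb E\ln(1+e^{-2BF(\boldsymbol X)})$ satisfies*
$$L+u^2/3\ge c .$$

*Proof.* We may assume $c>0$, that is, $\gamma<\ln2$. Put $T=\tanh F$ and $K=\frac\Delta4\sinh^2(2\beta)$. Then $K\ge4\gamma>2.5$.

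Since $\tanh a-\tanh b=\sinh(a-b)/(\cosh a\cosh b)$, the values $T,T'$ at neighboring points satisfy
$$(T-T')^2\le\sinh^2(2\beta)\,\frac{(1-T^2)^2+(1-T'^2)^2}{2}.$$
Poincaré's inequality gives $\operatorname{Var}T\le K\,\mathbb E(1-T^2)^2$, and so
$$1-(\mathbb ET)^2\le\mathbb E\big[(1-T^2)+K(1-T^2)^2\big]. \tag{8}$$

Let $r=(1+BT)/2\in(0,1)$. Then $L=\mathbb E\ln(1/r)$ and $1-T^2=4r(1-r)$. We use $\ln(1/r)\ge\frac{2(1-r)}{1+r}$, then $2r\le\frac34+\frac43r^2$, and finally maximize over $r^2$:
$$\begin{aligned}\frac{(1-T^2)+K(1-T^2)^2}{\ln(1/r)}&\le2r(1+r)+8Kr^2(1-r^2)\\&\le\frac34+\Big(\frac{10}3+8K\Big)r^2-8Kr^4\\&\le2K+\frac{29}{12}+\frac{25}{72K}\ \le\ C,\end{aligned}$$
where $C=2K+2.56>7.5$. Also $|\mathbb ET|\le|u|+2\mathbb E(1-r)\le|u|+2L$. Substituting into (8),
$$1\le CL+(|u|+2L)^2\le CL+\frac52u^2+\frac{20}3L^2\le C\Big(L+\frac{u^2}3\Big)+\frac{20}3L^2. \tag{9}$$

It remains to bound $Cc$ uniformly in $\Delta$. Let $\xi=\gamma-2/\pi$. Lemma 1 gives $1/\Delta\le\pi\xi$, so $\beta^2=4\gamma/\Delta\le4\pi\xi\ln2$. Since $(\sinh y)/y\le e^{y^2/6}$,
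$$K\le4\gamma\,e^{4\beta^2/3}\le\frac8\pi\exp\Big(\frac\pi2\,\xi+\frac{16\pi\ln2}{3}\,\xi\Big)\le\frac8\pi e^{14\xi}.$$
Thus $C\le7.66\,e^{14\xi}$. On the other hand, $c\le0.1131-2\xi\le0.1131\,e^{-17\xi}$. Hence $Cc<0.87$.

If $L+u^2/3<c$, then (9) would give $1<0.87+\frac{20}3(0.1131)^2<0.96$, a contradiction. ∎

### D. Combining the estimates

Let $W$, $V$ and $U$ be the sets of elements of degree $1$, degree $2$, and degree at least $3$. Elements of degree $0$ have no advantage, so $A=A_W+A_V+A_U$. Put
$$W_j=W\cap S_j,\qquad V_j=V\cap S_j,\qquad a_j=H(Y_j\mid\boldsymbol X_U),\qquad\eta_j=H(Y_j\mid\boldsymbol X_U,\boldsymbol X_V).$$
Given $(\boldsymbol X_U,\boldsymbol X_V)$, the pairs $(\boldsymbol X_{W_j},Y_j)$ are independent across $j$.

**Step 1: degree one.** Fix $(\boldsymbol X_U,\boldsymbol X_V)$, and let $f$ be the resulting restriction of $f_j$ to $W_j$. By conditional independence, the conditional advantage on $i\in W_j$ is at most $\mathbb E\big|\mathbb E[X_i\mid f]\big|=|\hat f(i)|$. The average entropy of the restriction is $\eta_j$. Lemma 2 therefore gives
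$$\beta A_W\le\sum_j\psi(\eta_j)+|W|\beta^2/4. \tag{10}$$

**Step 2: information about the other elements.** For $\theta>0$ and a set $J$, define the product channel
$$Q^\theta_J(\boldsymbol x\mid\boldsymbol y)=\prod_{i\in J}\frac{e^{\theta x_ig_i(\boldsymbol y)}}{2\cosh\theta}.$$
Write $P$ for the true law and $D(\cdot\|\cdot)$ for relative entropy. Expanding the definition,
$$0\le\mathbb E\,D\big(P_{\boldsymbol X_U\mid\boldsymbol Y}\,\big\|\,Q^\theta_U\big)=I(\boldsymbol X_U;\boldsymbol Y)-\theta A_U+|U|\ln\cosh\theta. \tag{11}$$
For $J\subseteq V$, the vector $\boldsymbol X_J$ is uniform given $\boldsymbol X_U$. In the same way,
$$D_J:=\mathbb E\,D\big(P_{\boldsymbol X_J\mid\boldsymbol Y,\boldsymbol X_U}\,\big\|\,Q^\beta_J\big)=I(\boldsymbol X_J;\boldsymbol Y\mid\boldsymbol X_U)-\beta A_J+|J|\ln\cosh\beta. \tag{12}$$

Conditional independence gives $H(\boldsymbol Y\mid\boldsymbol X_U,\boldsymbol X_V)=\sum_j\eta_j$. Hence
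$$\begin{aligned}\tfrac23I(\boldsymbol X_U;\boldsymbol Y)+I(\boldsymbol X_V;\boldsymbol Y\mid\boldsymbol X_U)&=\tfrac23H(\boldsymbol Y)+\tfrac13H(\boldsymbol Y\mid\boldsymbol X_U)-\sum_j\eta_j\\&\le\sum_j\Big(\ln2-\eta_j-\frac{\ln2-a_j}{3}\Big).\end{aligned}$$

The sets $V_j$ cover $V$ exactly twice. Applying Shearer's inequality conditionally on $(\boldsymbol Y,\boldsymbol X_U)$ and using (12), we get $D_V\ge\frac12\sum_jD_{V_j}$. This use of Shearer's inequality follows the treatment of read-$k$ families in [12].

Set $w(2)=\ln\cosh\beta$, and $w(d)=\frac23\ln\cosh(3\beta/2)$ for $d\ge3$. Add $\frac23$ times (11), with $\theta=3\beta/2$, to (12) with $J=V$. The two bounds just obtained yield
$$\beta(A_U+A_V)\le\sum_j\Big(\ln2-\eta_j-\frac{\ln2-a_j}{3}-\frac{D_{V_j}}{2}\Big)+\sum_{i\in U\cup V}w(d_i). \tag{13}$$

**Step 3: the loss at each query.** We claim that
$$D_{V_j}+\tfrac23(\ln2-a_j)\ge(c-\eta_j)^+. \tag{14}$$
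Fix a value of $\boldsymbol X_U$, and condition all laws and entropies on it. Let $u=\mathbb EY_j$. Consider the joint law
$$Q(\boldsymbol x,\boldsymbol y)=P(\boldsymbol y)\,Q^\beta_{V_j}(\boldsymbol x\mid\boldsymbol y).$$
The average of $D(P_{\boldsymbol X_{V_j},\boldsymbol Y}\|Q)$ over the values of $\boldsymbol X_U$ is $D_{V_j}$. Discard all answers except $Y_j$. Data processing and the chain rule give
$$D(P_{\boldsymbol X_{V_j},\boldsymbol Y}\|Q)\ge L-H(Y_j\mid\boldsymbol X_{V_j}),\qquad\text{where}\quad L=\mathbb E_P\ln\frac1{Q(Y_j\mid\boldsymbol X_{V_j})}.$$

If $Y_j$ is constant, then $L+u^2/3=\frac13>c$. Otherwise, define
$$F(\boldsymbol x)=\frac12\ln\frac{Q(\boldsymbol x,\,Y_j=1)}{Q(\boldsymbol x,\,Y_j=-1)}.$$
Flipping one coordinate of $\boldsymbol x$ multiplies every $Q(\boldsymbol x,\boldsymbol y)$ by $e^{\pm2\beta}$. The numerator and denominator thus each change by a factor in $[e^{-2\beta},e^{2\beta}]$, and $F$ changes by at most $2\beta$. Moreover, $Q(Y_j=b\mid\boldsymbol x)=(1+e^{-2bF(\boldsymbol x)})^{-1}$, and $\boldsymbol X_{V_j}$ is uniform under $P$. Lemma 3 gives $L+u^2/3\ge c$ in this case too.

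By (1), $u^2/3\le\frac23(\ln2-H(Y_j))$. Averaging over $\boldsymbol X_U$ shows that the left side of (14) is at least $c-\eta_j$. It is also nonnegative, which proves (14).

**Step 4: summation.** By (14), the $j$th summand in (13) is at most
$$\ln2-\eta_j-\tfrac12(c-\eta_j)^+=\gamma-\psi(\eta_j).$$
When (10) is added, the terms $\psi(\eta_j)$ cancel:
$$\beta A\le m\gamma+|W|\beta^2/4+\sum_{i\in U\cup V}w(d_i).$$
Since $\ln\cosh y<y^2/2$ for $y>0$, we have $w(d)<d\beta^2/4$ for every $d\ge2$. As $w$ is bounded, it follows that
$$\epsilon_\Delta:=\inf_{d\ge2}\frac{d\beta^2/4-w(d)}{\beta(d-1)}>0 .$$
Using $\sum_id_i=\sum_j|S_j|$, we conclude that
$$\beta A\le\sum_j\Big(\gamma+\frac{|S_j|\beta^2}{4}\Big)-\beta\epsilon_\Delta\sum_i(d_i-1)^+ .$$
Divide by $\beta$. Since $\gamma/\beta=\mu_\Delta/2$ and $\beta/4=\mu_\Delta/(2\Delta)$, this is (2). ∎
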